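# Characterizing the Distribution-free Learnability of Probabilistic Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of probabilistic concepts is learnable if some learner, under every distribution, eventually halts with a hypothesis that is probably nearly optimal. The known characterization by the fat-shattering dimension applies when the sample size is fixed in advance. We characterize learnability when the learner decides for itself when to stop. For binary labels, a class is learnable with a model of probability exactly when it shatters no uncountable Borel set, with positive width, about an origin that is itself a member of the class. For classes containing the constants, this is the universal Glivenko–Cantelli property. More generally, for every bounded loss on finitely many labels, we determine the best accuracy attainable by randomized predictions, both with a stopping rule and with a fixed sample size. For binary labels we also characterize when a model of probability can be learned from a sample polynomial in the unknown size of the target. The domain may be any complete separable metric space, and classes must satisfy a mild measurability condition. Our results concern examples and not computation time.

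## 1 Introduction

Here are three learners who must decide whether they have seen enough.

An apprentice watches an inspector accept or reject machine parts according to a fixed specification. She guesses each verdict before it is given. After a long run of correct guesses she knows that she has learned the specification well, however complicated it may be.

A hospital is building a model of which patients will be readmitted. After many thousands of cases, its error rate has levelled off at one in five. The remaining errors may be due to chance, or to a pattern that more cases would reveal.

A lender needs to know whether an applicant's chance of repaying exceeds a break-even level. The exact chance is of no interest, provided that the decision is right.

Two differences among these situations matter to us. First, the apprentice knows that the best possible error is zero, so she can test her own success. The others can compare two hypotheses, but they do not know the loss of the best one. If they are ever to stop with confidence, it must be because of something they know about the target. Second, the knowledge that is needed depends on the decision to be made.

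The natural setting for these questions is the model of *probabilistic concepts*, or *p-concepts*, of Kearns and Schapire [12]. A p-concept $c$ gives the probability $c(x)$ that instance $x$ is labeled 1. The target belongs to a known class, and the distribution of instances is arbitrary. The learner seeks either a *model of probability*, which approximates $c$, or a *decision rule*, which predicts labels nearly as well as possible. The definition of learnability in [12] requires the learner to halt, but does not fix the number of examples beforehand.

Kearns and Schapire proved a lower bound on sample size in terms of *$w$-shattering*. A set is $w$-shattered about an origin $o$ if members of the class can lie more than $w$ above or below $o$ on it in every possible pattern. Alon, Ben-David, Cesa-Bianchi and Haussler [2] showed that the resulting fat-shattering dimension characterizes learning a model of probability from a sample of fixed size. (See also Simon [18], Bartlett and Long [6], and Aiyer et al. [1], who find the optimal scale for agnostic learning.)

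For deterministic concepts, a learner that chooses when to stop is far more powerful. Linial, Mansour and Rivest [15] showed that it can learn any countable class, by the apprentice's method. For p-concepts that method is unavailable. Antos, Devroye and Györfi [4] proved lower bounds on estimating the Bayes error of an unrestricted target, and Barber [5] did so for confidence intervals on the probabilities. Santhanam, Anantharam and Szpankowski [17] characterize a related kind of stopping for compression over a countable alphabet. We know of no earlier characterization for classes of p-concepts.

We give one. The table lists the obstruction to each form of learning with binary labels. A class (measurable in the sense of Section 2) is learnable exactly when, for every $w>0$, it avoids $w$-shattering what is listed. An infinite set counts as shattered if all its finite subsets are.

| | Fixed sample size | Stopping rule |
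|---|---|---|
| Model of probability | arbitrarily large finite sets, about any origin [2] | an uncountable Borel set, about a member $c$ |
| Decision rule | arbitrarily large finite sets, about $1/2$ | an uncountable Borel set, about the interval between a member $c$ and $1/2$ |

Nothing can be shattered about a deterministic concept, which explains the apprentice's advantage.

We work with any bounded loss on finitely many labels, in the style of Haussler [9]. We begin with a combinatorial covering lemma, and use it to find the exact limit of the minimax regret as a fixed sample grows. The lower left entry of the table is a special case. Its sufficiency can also be derived from Hu and Peale's bounds for correlation maximization [11], and we do not claim it as new.

We then prove our main result, Theorem 5.3, which determines the accuracy attainable with a stopping rule. A single simple procedure attains it for every class. The right column of the table follows, as does the connection with universal Glivenko–Cantelli classes.

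We end with a quantitative version. In Valiant's model, knowing the size of the target is unnecessary for polynomial learning [10, 15]. For models of probability, we show that a polynomial sample suffices without this knowledge exactly when two shattering dimensions are polynomially bounded.

All of these results are information-theoretic. Our learners need not be efficient, or even computable.

## 2 The learning model

The *domain* $X$ is a complete separable metric space. The label set $Y$ has $r\ge2$ elements, and $\Delta$ is the set of distributions on $Y$. We identify labels with vertices of $\Delta$. For $u\in\mathbb R^Y$ let $\|u\|=\frac12\sum_y|u_y|$. A *p-concept* is a Borel map $c:X\to\Delta$. When $Y=\{0,1\}$ we identify $\Delta$ with $[0,1]$. An *example* $(x,y)$ is produced by drawing $x$ from an unknown distribution $D$, and then $y$ from $c(x)$.

For a nonempty class $\mathcal C$ and $\mathbf x\in X^n$, write $\mathcal C|_{\mathbf x}=\{(c(x_1),\dots,c(x_n)):c\in\mathcal C\}$. We call $\mathcal C$ *admissible* if, for every $n$ and every Borel $U\subseteq\Delta^n$, the set of $\mathbf x$ for which $\mathcal C|_{\mathbf x}$ meets $U$ is universally measurable. This holds for countable classes, for classes with a jointly Borel parameterization by a standard Borel space, and for the class of all p-concepts with values in a given set. **All classes below are assumed admissible.**

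We identify an *action* with its vector of losses $a\in[0,1]^Y$. The set $A$ of actions is nonempty, compact and convex. Any bounded loss function gives such a set after rescaling, allowing randomized predictions, and taking the closure. Put
$$B(p)=\min_{a\in A}\langle a,p\rangle,\qquad \rho(a,p)=\langle a,p\rangle-B(p).$$
Then $B$ is 1-Lipschitz, and the *regret* $\rho$ lies in $[0,1]$ and is 2-Lipschitz in $p$. A hypothesis $h:X\to A$ has loss $\ell(h)=\mathbf E\langle h(x),c(x)\rangle$. The *Bayes loss* is $\ell^*=\mathbf E B(c(x))$, and the regret of $h$ is $\ell(h)-\ell^*$.

The two goals of Kearns and Schapire are special cases with $Y=\{0,1\}$.

- Decision rules correspond to the *discrete loss*. The regret at $p$ is $|2p-1|$ times the chance of predicting the less likely label. Replacing a randomized prediction by its likelier value at most doubles this.
- Models of probability correspond to the *quadratic loss*. The regret of predicting $t$ is $(t-p)^2$. Replacing a randomized prediction by its mean does not increase this.

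A *learner* is a randomized, universally measurable procedure that draws examples until it chooses to halt with a hypothesis. It is an *$(\epsilon,\delta)$-learner* for $\mathcal C$ if, for all $c\in\mathcal C$ and all $D$, it halts with probability 1 and its hypothesis has regret at most $\epsilon$ with probability at least $1-\delta$. We say that $\mathcal C$ is *learnable* if such a learner exists for all $\epsilon,\delta>0$.

Let $R_m(\mathcal C)$ be the infimum, over learners that draw $m$ examples, of the worst-case expected regret. By Markov's inequality, $\mathcal C$ is learnable from a sample of fixed size exactly when $R_m(\mathcal C)\to0$.

### 2.1 Boxes and shattering

For a distribution $\mu$ on $\Delta$ with mean $\bar\mu$, define
$$\operatorname{gap}(\mu)=\min_{a\in A}\mathbf E_{v\sim\mu}\,\rho(a,v)=B(\bar\mu)-\mathbf E_{v\sim\mu}B(v).$$
This is the cost of having to act without seeing $v$.

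For $\gamma>0$, a *$\gamma$-box* on $S\subseteq X$ assigns to each $x\in S$ a finitely supported distribution $\mu_x$ of gap at least $\gamma$. It is *centered at* $c$ if $\bar\mu_x=c(x)$ on $S$. We say that $\mathcal C$ *fills the box within $\eta$* if, for every finite $T\subseteq S$ and all choices $v_x\in\operatorname{supp}\mu_x$, some $c'\in\mathcal C$ has $\|c'(x)-v_x\|\le\eta$ throughout $T$. It *fills* the box if it does so within every $\eta>0$.

For binary labels we also use shattering. Let $\mathit{lo}\le\mathit{hi}$ be functions on $S$. Then $S$ is *$w$-shattered about $[\mathit{lo},\mathit{hi}]$* if, for all disjoint finite $T_0,T_1\subseteq S$, some member of $\mathcal C$ is less than $\mathit{lo}-w$ on $T_0$ and greater than $\mathit{hi}+w$ on $T_1$. The case $\mathit{lo}=\mathit{hi}$ is the notion of [12].

**Lemma 2.1**

*(a) For each distribution $\mu$ on $\Delta$ there is one with at most $r$ atoms, all in $\operatorname{supp}\mu$, that has the same mean and no smaller gap.*

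*(b) Let $W\subseteq\Delta$ be finite. If every distribution on $W$ with at most $r$ atoms has gap less than $\gamma$, then some action has regret at most $\gamma$ at every point of $W$.*

*(c) Let $Y=\{0,1\}$ and $o\in[0,1]$. Let $[\mathit{lo},\mathit{hi}]$ be $\{o\}$ for the quadratic loss, and the interval between $o$ and $1/2$ for the discrete loss. A distribution with mean $o$ and gap at least $\gamma>0$ has support points $p_0\le\mathit{lo}-\gamma/2$ and $p_1\ge\mathit{hi}+\gamma/2$. Conversely, for $w>0$, any two points $p_0\le\mathit{lo}-w$ and $p_1\ge\mathit{hi}+w$ of $[0,1]$ carry a distribution with mean $o$ and gap at least $w^2$.*

**Proof:** (a) The pair $(\bar\mu,\mathbf EB(v))$ lies in the convex hull of the compact set $\{(v,B(v)):v\in\operatorname{supp}\mu\}$, so we may take $\mu$ to have finite support. Minimize $\mathbf EB(v)$ over nonnegative weights on this support, subject to the $r$ equations that fix the mean. A basic optimal solution has at most $r$ atoms.

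(b) By (a), every distribution on $W$ has gap less than $\gamma$. Apply the minimax theorem.

(c) By (a), assume there are two atoms $p_0<p_1$, with weights $\pi_0,\pi_1$. For the quadratic loss the gap is $(p_1-o)(o-p_0)$, and both claims follow. For the discrete loss the gap is zero unless $p_0<1/2<p_1$, and then it is $\min\{\pi_1(2p_1-1),\pi_0(1-2p_0)\}$. If this is at least $\gamma$, then $p_1-1/2\ge\gamma/2$ and $p_1-o=\pi_0(p_1-p_0)\ge\gamma/2$. The bound on $p_0$ is symmetric. For the converse, the weights that give mean $o$ are both at least $w$. ■

### 2.2 Standard tools

To *round $p\in\Delta$ at precision $\eta$*, lower its first $r-1$ coordinates to multiples of $\eta/r$ and add the remainder to the last. This moves $p$ by at most $\eta$, and has at most $L_\eta=(1+r/\eta)^{r-1}$ possible results. An *$\eta$-pattern* on $\mathbf x$ is the coordinatewise rounding of an element of $\mathcal C|_{\mathbf x}$. Our learners consult $\mathcal C$ only through finite sets of patterns, so admissibility makes them measurable.

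Besides the inequalities of Hoeffding and Pinsker, we use the fact that every uncountable Borel subset of $X$ carries a distribution without atoms [13], and the next two results.

**Lemma 2.2 (Exponential weights [7, Theorem 2.2])** *Given $N$ sequences of $m$ actions, one can choose each action using only the preceding labels so that, for every label sequence, the total loss exceeds that of the best given sequence by at most $\sqrt{(m/2)\ln N}$.*

**Lemma 2.3 (Mycielski [16])** *Let $D$ be a distribution on $X$ without atoms, and let $N_n\subseteq X^n$ be $D^n$-null for each $n\ge1$. Then there is an uncountable Borel set $Z$ such that no $n$-tuple of distinct points of $Z$ lies in $N_n$, for any $n$.*

Mycielski proves this for Lebesgue measure. The form above follows from the isomorphism theorem for measures [13, Theorem 17.41].

## 3 A covering lemma

A class may have a great many patterns on a sample and yet call for few different sequences of actions. The next lemma makes this precise. Its proof adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [3], counting shattered sets together with their values as in [2]. Kerr and Li [14] and Gao, Ma, Rong and Tran [8] prove related lemmas for several symbols.

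Let $G$ be a set of at most $L$ symbols. For each position $i\le m$, let certain subsets of $G$, each having between 2 and $r$ elements, be designated *conflicts*. A *cube* of $H\subseteq G^m$ is a set $T$ of positions, together with a conflict $V_i$ for each $i\in T$, such that the projection of $H$ to $T$ contains $\prod_{i\in T}V_i$. A product $W_1\times\dots\times W_m$ is *conflict-free* if no $W_i$ contains a conflict for position $i$.

**Lemma 3.1** *Suppose that every cube of $H$ has at most $d$ positions, where $1\le d\le m$. Then $H$ is covered by $N$ conflict-free products, where*
$$\ln N\le r^2d\ln^2(emL/d).$$

**Proof:** For $H'\subseteq H$, let $s_j(H')$ count the cubes of $H'$ whose positions are all at least $j$. The empty cube is counted when $H'$ is nonempty. Then
$$s_1(H)\le\sum_{i\le d}\binom mi L^{ri}\le(emL/d)^{rd}.$$

Fix $j$ and a nonempty $H'$, and let $H'_v$ consist of the members of $H'$ with symbol $v$ at position $j$. Let $V$ be a conflict for position $j$ with $k$ elements. A cube on later positions that belongs to $H'_v$ for all $v\in V$ extends by $V$ to a cube of $H'$. Every other such cube of $H'$ belongs to at most $k-1$ of the sets $H'_v$. Hence
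$$\sum_{v\in V}s_{j+1}(H'_v)\le(k-1)s_{j+1}(H')+\bigl(s_j(H')-s_{j+1}(H')\bigr)\le(k-1)s_j(H').$$
It follows that the set
$$W(H',j)=\{v:s_{j+1}(H'_v)>(1-1/r)s_j(H')\}$$
contains no conflict.

Given $g\in H$, scan the positions in order, starting with $H'=H$. If $g_j\in W(H',j)$, set $W_j=W(H',j)$ and leave $H'$ unchanged. Otherwise call $j$ a *surprise*, set $W_j=\{g_j\}$, and replace $H'$ by $H'_{g_j}$. The resulting product is conflict-free and contains $g$.

The current count $s_j(H')$ never increases, and is at least 1 because $g\in H'$. Each surprise multiplies it by at most $1-1/r$. So there are at most $t=r^2d\ln(emL/d)$ surprises. Their positions and symbols determine the product. If $t\le m$, this gives $N\le(emL/t)^t\le(emL/d)^t$. If $t>m$, the bound follows from $N\le L^m$. ■

## 4 Learning from a sample of fixed size

Let $d(\gamma,\eta)$ be the supremum of the sizes of finite sets carrying a $\gamma$-box that $\mathcal C$ fills within $\eta$. Let $\Gamma_{\rm fix}(\mathcal C)$ be the supremum of those $\gamma$ for which $d(\gamma,\eta)=\infty$ for all $\eta>0$. Throughout, an empty supremum is zero.

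**Theorem 4.1** *For every admissible class and every action set, $\lim_{m\to\infty}R_m(\mathcal C)=\Gamma_{\rm fix}(\mathcal C)$. More precisely, for all $\gamma,\eta>0$ and all positive integers $n,d,m$,*
$$R_m(\mathcal C)\ge\gamma-2\eta-\sqrt{\frac{m\ln r}{2n}}\qquad\text{if } n\le d(\gamma,\eta),\tag{1}$$
$$R_m(\mathcal C)\le\gamma+2\eta+r\sqrt{\frac d{2m}}\,\ln\frac{emL_\eta}{d}\qquad\text{if } d(\gamma,\eta)\le d\le m.\tag{2}$$

**Proof:** For (1), let $D$ be uniform on $n$ points carrying such a box. Draw the values $v_x\sim\mu_x$ independently, and let the target be a member $c_v$ within $\eta$ of them. Condition on the instances and on the learner's coins, which are independent of $v$. The hypothesis $h$ is now a function of the labels. Let $I_x$ be the mutual information between $v_x$ and the labels. Since the $v_x$ are independent, $\sum_xI_x\le m\ln r$. If $h(x)$ were independent of $v_x$, its expected regret at $v_x$ would be at least $\gamma$. So Pinsker's inequality gives
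$$\mathbf E\rho(h(x),v_x)\ge\gamma-\sqrt{I_x/2}.$$
Average over $x$, and subtract $2\eta$ to pass from $v$ to $c_v$.

For (2), let the conflicts be the supports of distributions on rounded values that have at most $r$ atoms and gap at least $\gamma$. Given $\mathbf x\in X^m$, apply Lemma 3.1 to the $\eta$-patterns on $\mathbf x$. The positions of a cube hold distinct instances, and these carry a $\gamma$-box filled within $\eta$, so there are at most $d$ of them. By Lemma 2.1(b), each product in the cover yields a sequence of actions whose $i$th action has regret at most $\gamma$ on $W_i$. One of these sequences, determined by $\mathbf x$ and $c$, has regret at most $\gamma+2\eta$ at every $c(x_i)$. Run exponential weights on the $N$ sequences. Its expected average loss is at most
$$\ell^*+\gamma+2\eta+\sqrt{\ln N/(2m)}.$$

Define $h_j(x)$ to be the $j$th action of this procedure when $x_j$ is replaced by $x$. Then $h_j$ does not depend on $(x_j,y_j)$, so $\mathbf E\ell(h_j)$ equals the expected loss of the procedure at step $j$. The average of $h_1,\dots,h_m$ therefore satisfies (2).

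If $\gamma<\Gamma_{\rm fix}$, then (1) gives $R_m\ge\gamma$ for every $m$. If $\gamma>\Gamma_{\rm fix}$, then $d(\gamma,\eta)$ is finite for all small $\eta$, and (2) gives $\limsup R_m\le\gamma$. ■

**Corollary 4.2** *For binary labels and the discrete loss, let $d_w$ be the supremum of the sizes of finite sets $w$-shattered about $1/2$. The least $m$ with $R_m(\mathcal C)\le\epsilon$ satisfies*
$$\frac{d_{2\epsilon}}6\le m=O\!\left(\frac{1+d_{\epsilon/14}}{\epsilon^2}\log^2\frac2\epsilon\right).$$

**Proof:** Lemma 2.1(c) gives $d(5w,w)\le d_w$, so the upper bound follows from (2). For the lower bound, choose a uniformly random above-below pattern on $n$ shattered points, and argue as for (1). The prediction is on the wrong side with probability at least $1/2-\sqrt{m\ln2/(2n)}$, and then it costs more than $2w$. For $m\le n/6$, the expected regret exceeds $w/2$. ■

## 5 Learning with a stopping rule

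A learner that may go on sampling is not defeated by a large box as such. It is defeated if a random corner of the box looks like some other legitimate target, on which the learner is obliged to stop.

We say that $\mathcal C$ has a *$\gamma$-imitation* if it fills a $\gamma$-box on an uncountable Borel set, and this box is centered at a member of $\mathcal C$. Let $\Gamma_{\rm stop}(\mathcal C)$ be the supremum of such $\gamma$. We show that this is the accuracy at which learning becomes possible.

The lower bound rests on a statement about finite sets, which we use again in Section 6.

**Lemma 5.1** *Suppose that $\mathcal C$ fills within $\eta$ a $\gamma$-box on $M$ points, centered at $c$. Suppose that an $(\epsilon,\delta)$-learner for $\mathcal C$ halts within $m$ examples with probability at least $\theta$ when the target is $c$ and $D$ is uniform on these points. Then*
$$\epsilon+\delta\ge\gamma\,(\theta-2m^2/M)-(m+2)\eta.$$

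**Proof:** Draw $v_x\sim\mu_x$ independently, and run the learner on a target $c_v\in\mathcal C$ within $\eta$ of $v$. Let $Q$ be its regret if it halts within $m$ examples, and zero otherwise. Then $\mathbf EQ\le\epsilon+\delta$. Using $v$ in place of $c_v$, both to generate the labels and to measure regret, changes $\mathbf EQ$ by at most $(m+2)\eta$.

In this modified experiment, the first $m$ instances are distinct with probability at least $1-m^2/M$. Given distinct instances, their labels are independent with distributions $\bar\mu_x=c(x)$, exactly as if the target were $c$. Moreover, the values $v_x$ at the other $M-m$ points are independent of the sample, so each of those points contributes expected regret at least $\gamma$. Thus $\mathbf EQ\ge\gamma(\theta-m^2/M-m/M)$. ■

### 5.1 From samples to uncountable sets

For the upper bound we will show that a learner which never stops keeps finding imitations on its samples. These vary with the sample, and we need to extract one that does not. The next lemma does so. It is in the spirit of Talagrand's analysis of the Glivenko–Cantelli problem [19, 20], but it preserves conditional means and expected losses exactly.

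Fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $X$, each refining the last, that together generate the Borel sets. Their members are called *cells*. A *test function* $F(\mathbf x,\mathbf v)$ is one that is bounded, universally measurable in $\mathbf x$, and Lipschitz in $\mathbf v$ with a constant independent of $\mathbf x$.

**Lemma 5.2** *For each $k$, let $(x_i,v_i)_{i\le m_k}$ be an exchangeable random sequence, where $m_k\to\infty$, the $x_i$ are independent with distribution $D$, and $\mathbf v$ is a $1/k$-pattern on $\mathbf x$. Let $\phi$ (vector-valued) and $\psi$ be Borel test functions on $X\times\Delta$. Suppose that, for every cell $E$,*
$$\frac1{m_k}\sum_{i:\,x_i\in E}\phi(x_i,v_i)\to0\quad\text{in probability},$$
*and that $\liminf_k\mathbf E\psi(x_1,v_1)\ge\gamma$. Then there is a Borel family of distributions $\mu_x$ on $\Delta$ such that:*

1. *$\int\phi(x,v)\,d\mu_x(v)=0$ for $D$-almost every $x$;*
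2. *$\iint\psi(x,v)\,d\mu_x(v)\,dD(x)\ge\gamma$;*
3. *every Borel set $Z_0$ of positive measure on which no $\mu_x$ is a point mass contains an uncountable Borel set $Z$ such that, for all distinct $x_1,\dots,x_n\in Z$, the product $\prod_i\operatorname{supp}\mu_{x_i}$ lies in the closure of $\mathcal C|_{\mathbf x}$.*

**Proof:** Let $\nu_k$ be the empirical distribution of the $m_k$ pairs. The mean of $\nu_k$ has marginal $D$ on $X$, and $\Delta$ is compact. So these means are tight, and hence so are the laws of the $\nu_k$. Pass to a subsequence along which $\nu_k$ converges in law to a random distribution $\nu$.

Let $\lambda_k^n$ be the law of the first $n$ pairs, and let $\lambda^n=\mathbf E\nu^{\otimes n}$. By exchangeability, $\lambda_k^n$ is within $n^2/m_k$ of $\mathbf E\nu_k^{\otimes n}$ in total variation. Therefore $\lambda_k^n\to\lambda^n$ weakly, and all these measures have marginal $D^n$ on $X^n$. We claim that
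$$\int F\,d\lambda_k^n\to\int F\,d\lambda^n\quad\text{for every test function }F.\tag{3}$$
Indeed, a partition of unity on $\Delta^n$ approximates $F$ uniformly by a finite sum of products $f(\mathbf x)g(\mathbf v)$ with $g$ continuous. Each $f$ can be approximated in $L^1(D^n)$ by a bounded continuous function. The common marginal makes this approximation valid for all the measures at once, and (3) follows.

Suppose that $F$ is a test function on $X\times\Delta$ with $\int F\,d\nu_k\to0$ in probability. Applying (3) with $n=2$ gives
$$\mathbf E\Bigl(\int F\,d\nu\Bigr)^2=\lim_k\mathbf E\Bigl(\int F\,d\nu_k\Bigr)^2=0.$$
Take $F=1_E(x)-D(E)$, and then the coordinates of $1_E(x)\phi(x,v)$, for each of the countably many cells $E$. We conclude that, almost surely, $\nu$ has marginal $D$ and $\int_{E\times\Delta}\phi\,d\nu=0$ for all Borel $E$.

Next let $F_n(\mathbf x,\mathbf v)$ be the distance from $\mathbf v$ to $\mathcal C|_{\mathbf x}$, measured by the largest coordinate distance. This is a test function by admissibility, and $\int F_n\,d\lambda_k^n\le1/k$. By (3), almost surely $\int F_n\,d\nu^{\otimes n}=0$ for every $n$. Also, (3) gives $\mathbf E\int\psi\,d\nu\ge\gamma$.

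Fix an outcome $\nu$ that has all these almost sure properties and satisfies $\int\psi\,d\nu\ge\gamma$. Let $\mu_x$ be its conditional distribution given $x$. Statements 1 and 2 hold.

For $D^n$-almost every $\mathbf x$, the product of the $\mu_{x_i}$ is concentrated on the closure of $\mathcal C|_{\mathbf x}$. This closed set therefore contains the product of their supports. If $x$ is an atom of $D$, this applies to $(x,x)$. Since $\mathcal C|_{(x,x)}$ lies in the diagonal, $\mu_x$ is then a point mass. So $D$ has no atoms in $Z_0$. Statement 3 follows from Lemma 2.3, applied to $D$ conditioned on $Z_0$, with $X\setminus Z_0$ included in $N_1$. ■

### 5.2 A universal stopping rule

Our learner is shown in Figure 1. It fits finer and finer histograms. It stops when no member of the class that agrees with the data, cell by cell, could promise a much smaller loss. Agreement on a sample $x_1,\dots,x_m$ is measured by the seminorm
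$$\|\mathbf u\|_k=\sum_{E\in\mathcal P_k}\Bigl\|\frac1m\sum_{i:\,x_i\in E}u_i\Bigr\|.$$

> **Input:** $\epsilon,\delta>0$, and access to examples of a target in $\mathcal C$
>
> **Output:** a hypothesis $h$
>
> **Procedure:** for $k=1,2,\dots$
>
> 1. draw $m=m_k$ fresh examples $(x_i,y_i)$
> 2. $h\leftarrow$ a hypothesis of least empirical loss $\hat\ell(h)$ among those constant on the cells of $\mathcal P_k$
> 3. $V\leftarrow$ the set of $1/k$-patterns $\mathbf v$ on $\mathbf x$ with $\|\mathbf v-\mathbf y\|_k\le2/k$
> 4. if $\hat\ell(h)-\frac1m\sum_iB(v_i)\le\epsilon-3/k$ for every $\mathbf v\in V$, then output $h$ and halt

*Figure 1: A learner that decides when to stop.*

**Theorem 5.3** *Let $\mathcal C$ be admissible, and let $A$ be any action set.*

*(a) If $\mathcal C$ has no $\epsilon$-imitation, then for every $\delta>0$ the procedure of Figure 1, with suitable $m_k$, is an $(\epsilon,\delta)$-learner for $\mathcal C$.*

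*(b) If $\mathcal C$ has a $\gamma$-imitation, then every $(\epsilon,\delta)$-learner for $\mathcal C$ has $\epsilon+2\delta\ge\gamma$.*

*Thus regret $\epsilon$ is attainable with every confidence if $\epsilon>\Gamma_{\rm stop}(\mathcal C)$, and is not if $\epsilon<\Gamma_{\rm stop}(\mathcal C)$. In particular, $\mathcal C$ is learnable if and only if $\Gamma_{\rm stop}(\mathcal C)=0$.*

**Proof:** (a) Call stage $k$ *good* if the following all hold:

- $\|c(\mathbf x)-\mathbf y\|_k\le1/k$;
- $|\hat\ell(h')-\ell(h')|\le1/k$ for every $h'$ constant on the cells of $\mathcal P_k$;
- $\bigl|\frac1m\sum_iB(c(x_i))-\ell^*\bigr|\le1/k$.

These follow from the accuracy of finitely many sample averages. By Hoeffding's inequality we may choose $m_k\ge k$, independently of $c$ and $D$, so that stage $k$ is good with probability at least $1-\delta2^{-k}$.

At a good stage, the rounding $\mathbf v$ of $c(\mathbf x)$ belongs to $V$. If the procedure halts there, then
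$$\ell(h)\le\hat\ell(h)+\frac1k\le\frac1m\sum_iB(v_i)+\epsilon-\frac2k\le\ell^*+\epsilon.$$
So a bad hypothesis is output with probability at most $\delta$.

It remains to prove that the procedure halts. Suppose that, for some $c\in\mathcal C$ and some $D$, it runs forever with positive probability. The stages use independent samples, so the probability that stage $k$ fails its test must tend to 1.

Let $\ell_k$ be the least loss of a hypothesis constant on the cells of $\mathcal P_k$. Then $\ell_k=\mathbf EB(\mathbf E[c\mid\mathcal P_k])$, which tends to $\ell^*$ by martingale convergence. At a good stage, $\hat\ell(h)\le\ell_k+1/k$. So if a good stage fails its test, some $1/k$-pattern $\mathbf v$ satisfies
$$\|\mathbf v-c(\mathbf x)\|_k\le\frac3k,\qquad\frac1m\sum_iB(v_i)\le\ell_k-\epsilon+\frac4k.\tag{4}$$
These conditions do not involve the labels, and such a pattern exists with probability tending to 1.

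Choose $\mathbf v$ uniformly among the patterns satisfying (4), or among all patterns if there are none. The pairs $(x_i,v_i)$ are exchangeable. By (4), Lemma 5.2 applies with
$$\phi(x,v)=v-c(x),\qquad\psi(x,v)=B(c(x))-B(v),\qquad\gamma=\epsilon.$$
It gives distributions with $\bar\mu_x=c(x)$ almost everywhere and $\int\operatorname{gap}(\mu_x)\,dD\ge\epsilon$. Hence the set
$$Z_0=\{x:\bar\mu_x=c(x),\ \operatorname{gap}(\mu_x)\ge\epsilon\}$$
has positive measure, and no $\mu_x$ on it is a point mass. Take $Z\subseteq Z_0$ from statement 3, and reduce each $\mu_x$ to finite support by Lemma 2.1(a). The result is an $\epsilon$-imitation, contrary to assumption.

(b) We pass to a large finite population, a device also used by Barber [5]. Let the imitation be on $Z$ and centered at $c$, and let $D$ be a distribution on $Z$ without atoms. For some $m$, the learner halts within $m$ examples with probability at least $1-\delta$ under $D$ and $c$.

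Draw $M$ points from $D$; almost surely they are distinct points of $Z$. Now draw $m$ instances uniformly from these points. Conditioned on no point being drawn twice, the instances are independent with distribution $D$. So for some fixed set of $M$ points of $Z$, Lemma 5.1 applies with $\theta=1-\delta-m^2/M$ and every $\eta>0$. Letting $\eta\to0$ and $M\to\infty$ gives $\epsilon+\delta\ge\gamma(1-\delta)\ge\gamma-\delta$. ■

### 5.3 Binary labels

With two labels, the precise values in a box do not matter, and ordinary shattering suffices.

**Theorem 5.4** *Let $\mathcal C$ be an admissible class with binary labels.*

*(a) $\mathcal C$ is learnable with a model of probability if and only if, for all $c\in\mathcal C$ and $w>0$, no uncountable Borel set is $w$-shattered about $c$.*

*(b) $\mathcal C$ is learnable with a decision rule if and only if, for all $c\in\mathcal C$ and $w>0$, no uncountable Borel set is $w$-shattered about $[\min(c,1/2),\max(c,1/2)]$.*

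**Proof:** Let $[\mathit{lo},\mathit{hi}]$ denote the relevant interval. By Lemma 2.1(c), the set carrying a $\gamma$-imitation is $\gamma/4$-shattered about it. By Theorem 5.3, it remains to obtain an imitation from a $w$-shattered uncountable Borel set.

Let $D$ be a distribution without atoms on that set. Draw $k$ instances and $k$ independent fair signs $\sigma_i$. Choose $\mathbf v$ uniformly among the $1/k$-patterns that have $v_i\ge\mathit{hi}(x_i)+w-1/k$ where $\sigma_i=1$, and $v_i\le\mathit{lo}(x_i)-w+1/k$ where $\sigma_i=-1$. Such patterns exist almost surely.

Let $g$ be a Lipschitz function that is 0 below $w/2$ and 1 above $3w/4$, and put
$$\phi(x,v)=\bigl(g(v-\mathit{hi}(x))-\tfrac12,\ g(\mathit{lo}(x)-v)-\tfrac12\bigr).$$
For $k\ge4/w$ we have $\phi(x_i,v_i)=(\sigma_i/2,-\sigma_i/2)$. So Lemma 5.2 applies, with $\psi=0$ and $\gamma=0$. Wherever its statement 1 holds, $\mu_x$ has a support point above $\mathit{hi}(x)+w/2$ and another below $\mathit{lo}(x)-w/2$. By Lemma 2.1(c), these two points carry a distribution with mean $c(x)$ and gap at least $w^2/4$. Statement 3 now yields a $w^2/4$-imitation. ■

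A class is *universal Glivenko–Cantelli* if, for each $D$, the sample averages of its members converge to their expectations uniformly over the class. The rate may depend on $D$. (See van Handel [21] for characterizations.) Alon et al. [2] showed that learning from a fixed sample corresponds to convergence at a rate independent of $D$. Stopping rules correspond to the universal property.

**Corollary 5.5** *An admissible class with binary labels that contains all constant p-concepts is learnable with a model of probability if and only if it is universal Glivenko–Cantelli.*

**Proof:** Talagrand [19, 20] shows that convergence fails under $D$ exactly when there are a constant $o$, a width $w>0$, and a set $Z_0$ of positive measure without atoms, such that for every $n$ the $n$-tuples that are $w$-shattered about $o$ have full outer measure in $Z_0^n$. By admissibility these sets of tuples are measurable.

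If convergence fails, Lemma 2.3 therefore gives an uncountable Borel set $w$-shattered about the member $o$. Conversely, suppose that an uncountable Borel set is $w$-shattered about a member $c$. For some $t$, the part of it on which $t\le c<t+w$ is uncountable. This part is $w/2$-shattered about the constant $t+w/2$, so convergence fails under any distribution on it without atoms. Apply Theorem 5.4(a). ■

We close the section with four examples.

*Restricted values.* Let $X$ be uncountable, let $B$ be strictly concave, and let $P\subseteq\Delta$ be closed and nonempty. The class of all p-concepts with values in $P$ fills exactly the boxes supported in $P$. It is therefore learnable if and only if no point of $P$ is a mixture of other points of $P$. For binary labels this means $|P|\le2$. With three labels, $P$ may be an entire circle.

*Unions.* The deterministic step functions on $[0,1]$ with rational breakpoints form a countable learnable class. Add the single p-concept $1/2$, and the class acquires a $1/2$-imitation for the discrete loss. No learner can then guarantee, with every confidence, less regret than random guessing guarantees.

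*Lipschitz p-concepts.* If two points are $w$-shattered about a member of the class of 1-Lipschitz maps $X\to[0,1]$, they are more than $w$ apart. By separability, shattered sets are countable. So this class is learnable on every $X$, including infinite-dimensional separable Hilbert space. Already on $\mathbb R$ it cannot be learned from a sample of fixed size.

*Increasing p-concepts.* Kearns and Schapire learn the nondecreasing p-concepts on $\mathbb R$ in polynomial time. On $\mathbb R^2$, those that are nondecreasing in each variable shatter the line $x_1+x_2=0$ about the constant $1/2$. They are not learnable, even with a decision rule and unlimited sampling.

## 6 Hypothesis testing and polynomial sample size

Theorem 5.3 gives no bound on the time at which the learner stops. We now ask for a polynomial one, for binary labels and the quadratic loss.

Let $\mathcal C=\bigcup_s\mathcal C_s$, where $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ are admissible and $s$ measures size. We say that $\mathcal C$ is *learnable from a polynomial sample* if there is a polynomial $q$ with the following property. For all $\epsilon$ and $\delta$, some $(\epsilon,\delta)$-learner for $\mathcal C$ halts within $q(s,1/\epsilon,1/\delta)$ examples with probability at least $1-\delta$, for every $s$, every $c\in\mathcal C_s$ and every $D$. The learner is not told $s$.

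The tests in [12] select the best of several hypotheses. Here we need a test that certifies a single one. First we show that a finite shattered set contains a large box.

**Lemma 6.1** *If $n\ge1$ points are $w$-shattered about $o$, and $0<\eta\le1/2$, then $\Omega(n/\log^2(1/\eta))$ of them carry a $w^2$-box, centered at $o$, that is filled within $\eta$.*

**Proof:** Take one witness for each of the $2^n$ above-below patterns. Round its values away from $o$ to multiples of $1/\lceil1/\eta\rceil$, leaving $L\le2+1/\eta$ symbols. Let the conflicts at $x$ be the pairs with one value below $o(x)-w$ and the other above $o(x)+w$. A conflict-free product contains at most one of the $2^n$ rounded witnesses. If $d$ is the size of the largest cube, Lemma 3.1 gives $n\ln2\le4d\ln^2(enL/d)$. Hence $n/d=O(\log^2L)$. Weight the pairs of that cube using Lemma 2.1(c). ■

**Theorem 6.2** *For binary labels and the quadratic loss, $\mathcal C$ is learnable from a polynomial sample if and only if there is a polynomial $p$ such that, for all $s$ and $w$:*

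1. *$\mathcal C_s$ $w$-shatters no set of more than $p(s,1/w)$ points about any origin; and*
2. *$\mathcal C$ $w$-shatters no set of more than $p(s,1/w)$ points about any member of $\mathcal C_s$.*

**Proof:** Suppose that $\mathcal C$ is learnable from a polynomial sample. Fix $s$ and $w\le1/2$. Take $\epsilon=\delta=w^2/8$, and let $m$ be the resulting sample bound.

Cutting the learner off after $m$ examples shows that $R_m(\mathcal C_s)\le\epsilon+2\delta=3w^2/8$. By (1), any $w^2$-box that $\mathcal C_s$ fills within $w^2/8$ has $O(m/w^4)$ points. Lemma 6.1 gives condition 1.

Next apply Lemma 5.1 with $\gamma=w^2$, $\theta=7/8$ and $\eta=w^2/(8(m+2))$. It shows that a $w^2$-box centered at a member of $\mathcal C_s$, and filled by $\mathcal C$ within $\eta$, has at most $4m^2$ points. Lemma 6.1 gives condition 2.

For the converse, assume both conditions. Let $w=\epsilon/6$. Choose $\kappa=\Theta(w^3)$ with $\kappa\le1/2$ and $4\kappa\ln^2(3e/\kappa)\le w^2/4$, and let $\alpha=\kappa w/3$. The learner works in stages $j=1,2,\dots$, with $\delta_j=\delta/(10j^2)$.

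At stage $j$ it first finds a finite-valued $h:X\to[0,1]$ such that, if $c\in\mathcal C_j$, then $\mathbf E|h-c|\le\alpha$ with probability at least $1-\delta_j$. This takes polynomially many examples. Indeed, condition 1 and Lemma 2.1(c) give $d(\gamma,\gamma/8)\le p(j,4/\gamma)$ for $\mathcal C_j$. We apply (2), then Markov's inequality, and finally round the hypothesis.

The learner then draws $M$ fresh examples. To each $c'\in\mathcal C$ it assigns a string whose $i$th symbol is $+$ if $c'(x_i)>h(x_i)+2w$, is $-$ if $c'(x_i)<h(x_i)-2w$, and is $*$ otherwise. It covers these strings by as few conflict-free products as possible, where $\{+,-\}$ is the only conflict. Each product gives a sign vector $f$, with $f_i=1$ exactly when $+\in W_i$. The learner outputs $h$ if every such $f$ satisfies
$$\frac1M\sum_if_i\,(y_i-h(x_i))\le w.\tag{5}$$
We take $M$ to be a sufficiently large polynomial in $j$, $1/\epsilon$ and $1/\delta$.

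This test is sound for every $c\in\mathcal C$. A product containing the string of $c$ gives a vector $f$, not depending on the new labels, with
$$f_i\,(c(x_i)-h(x_i))\ge|c(x_i)-h(x_i)|-4w\quad\text{for all }i.$$
By Hoeffding's inequality, the left side of (5) for this $f$ is at least $\mathbf E|c-h|-5w$, except with probability $\delta_j$. Outside that event, an accepted hypothesis has $\mathbf E(c-h)^2\le\mathbf E|c-h|\le6w=\epsilon$.

Now suppose that $c\in\mathcal C_j$. Except with probability $2\delta_j$, the sample average of $|h-c|$ is at most $2\alpha$. Then $|h-c|>w$ at no more than $2\alpha M/w$ positions. The other positions of any cube are $w$-shattered about $c$. By condition 2, every cube has at most $p(j,1/w)+2\alpha M/w\le\kappa M$ positions. By Lemma 3.1, there are at most $e^{w^2M/4}$ vectors $f$.

For each of them, $\frac1M\sum_if_i(y_i-c(x_i))$ exceeds $w/2$ with probability at most $e^{-w^2M/2}$. Since $2\alpha\le w/2$, stage $j$ accepts with probability at least $1-3\delta_j$.

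So the learner halts with probability 1, and on a target in $\mathcal C_s$ it halts by stage $s$ with probability at least $1-\delta$. It outputs a bad hypothesis with probability at most $\sum_j\delta_j<\delta$. ■

For deterministic concepts condition 2 is vacuous, which recovers the sample-size part of the results in [10, 15]. For probabilistic step functions on $[0,1]$ with at most $s$ steps, condition 1 holds but condition 2 fails already at the constant $1/2$. Knowing the size of the target is then the difference between a polynomial sample and no learner at all.

## 7 Conclusions and open problems

For admissible classes and bounded losses on finitely many labels, we have determined the accuracy to which a class of p-concepts can be learned. With a fixed sample, every large box is an obstacle. With a stopping rule, the only obstacles are uncountable boxes centered at a possible target.

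The most important remaining question is computational. Which natural classes have a polynomial-time learner that is not told the size of the target? The test (5) may involve exponentially many sign vectors, and we do not know when it can be replaced by an efficient one.

Our sample bounds are also not tight. Can the logarithms in Corollary 4.2 be removed? Theorem 6.2 determines the cost of stopping only up to a polynomial, and a finer dimension may be needed to do better.

Finally, our proofs use the finiteness of the label set and the boundedness of the loss. What is the obstruction to learning with infinitely many labels, or with the log loss?
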